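\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\mathrm{diam}}

\title{Capture Among Obstacles with Imprecise Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Three trackers who know the exact position of an equally fast target can capture it in any polygon with holes. We ask whether some bounded team still suffices under the path proportionate error model of Klein and Suri, in which a sensor may be wrong by a $1/\lam$ fraction of its shortest path distance to the target. For deterministic trackers and worst-case noise, the answer is no, however accurate the sensors are. For every finite $\lam\ge1$ and every $k$, we construct a polygon with holes in which the target stays a fixed positive distance from $k$ trackers forever, even though they share all their observations. Conversely, if $\lam\ge10$, then any speed advantage allows a team whose size depends only on that advantage to capture the target in every polygon with holes. This second result depends on planarity: in three dimensions, no bounded team suffices even at speed $1+1/(100\lam)$.
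\end{abstract}

\section{Introduction}

A central fact of pursuit-evasion is that planar environments need only three pursuers. Aigner and Fromme~\cite{AF} proved this for planar graphs. Bhadauria, Klein, Isler and Suri~\cite{BKIS} proved it for polygons with holes when the players take turns, and Abrahamsen, Holm, Rotenberg and Wulff-Nilsen~\cite{AHRW} proved it in continuous time. In all three proofs a pursuer guards a shortest path by standing on a projection of the evader, and this uses the evader's exact position.

The bound is known to fail when information is severely restricted. For instance, pursuers limited to line-of-sight sensing may be needed in numbers that grow with the polygon~\cite{KS12}. The effect of a \emph{small} measurement error has mainly been studied for one pursuer. Rote~\cite{Rote} considers an absolute error in the open plane, and Vander Hook and Isler~\cite{VI} consider noisy bearings. Closest to our work, Klein and Suri~\cite{KS} consider an error of at most $1/\lam$ times the distance to the target. Among obstacles, with distances measured along shortest paths, they show that a single equally fast tracker loses ground at the worst-case rate $\Theta(1/\lam)$. They propose studying the model in more complex settings.

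\paragraph{Motivation and the Problem Statement.}
A tracking system can compensate for noise with more trackers or with faster ones, and we want to know what each remedy can achieve. The lower bound of~\cite{KS} does not settle this for teams in a bounded environment. Its target flees through an ever-branching structure, whereas a confined target must keep coming back and getting past trackers who wait in front of it.

The game takes place in continuous time in a \emph{polygonal environment} $\Omega$, that is, a compact connected polygon with holes. We write $d$ for the shortest path distance. The target $Q$ has speed at most $1$, and the trackers $P_1,\dots,P_k$ have speed at most $\sigma\ge1$. The trackers choose their starting points first. At each time $t$, tracker $i$ receives a report $\tilde Q_i(t)\in\Omega$, chosen by an adversary subject to
\[
d(Q(t),\tilde Q_i(t))\;\le\; \frac{d(P_i(t),Q(t))}{\lam}.
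\]
The trackers know $\Omega$ and $\lam$, and they share their positions and reports. A \emph{strategy} deterministically assigns tracker paths to report histories, so that the paths up to time $t$ depend only on the reports up to time $t$. We call
\[
D(t)=\min_i d(P_i(t),Q(t))
\]
the \emph{clearance}. The target is \emph{captured} if $D(t)=0$ at some finite time.

\paragraph{Our Results.}
Let $K(\lam,\sigma)$ be the least number of trackers of speed $\sigma$ that can guarantee capture in every polygonal environment, or $\infty$ if no number can. With exact sensing and equal speeds this number is three. Our main result, Theorem~\ref{thm:lower}, implies that
\[
K(\lam,1)=\infty\qquad\text{for every finite }\lam\ge1 .
\]
In our environments the trackers cannot even get arbitrarily close to the target. This remains true if they are faster by a small amount that depends on $k$ and $\lam$, so $K(\lam,\sigma)\to\infty$ as $\sigma$ decreases to $1$.

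Theorem~\ref{thm:upper} shows that equal speed is exactly the threshold when the sensors are reasonably accurate. For $\lam\ge10$ and $0<\eta\le1/25$,
\[
K(\lam,1+\eta)\;\le\;\exp\!\big(O(\eta^{-1}\log^2(1/\eta))\big).
\]
Here $\eta$ may be far smaller than the error rate $1/\lam$. Thus, for $10\le\lam<\infty$, the number $K(\lam,\sigma)$ is finite if and only if $\sigma>1$.

Theorem~\ref{thm:three} shows that space behaves differently. For $\lam\ge2$, the speed needed to guarantee capture in all three-dimensional environments is $1+\Theta(1/\lam)$, whatever the size of the team.

We use several earlier ideas. Our fan gadget is a many-lane version of the gadget in~\cite{KS}. Dealing with one pursuer per length scale is a technique from games with a \emph{faster} evader~\cite{AHRW,NS}. Our target has no such advantage, and a tracker close to it removes the noise for the whole team, so most of our effort goes into making that induction possible. The upper bound places portals along a few paths, in the spirit of planar distance oracles~\cite{Thorup}.

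\paragraph{Organization.}
Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:upper} gives the strategy for a faster team, and Section~\ref{sec:three} treats three dimensions. Section~\ref{sec:conclusion} lists some remaining questions.

\section{Tracking with an Equally Fast Team}
\label{sec:lower}

We build corridors that cannot be guarded. The target gets past one tracker by a \emph{feint}: it enters a rung of a ladder, and the noise briefly hides whether it is continuing or turning back. There are three difficulties. The tracker may retreat instead of guessing, so we make the ladder widen. A teammate may follow closely and see through the feint, so the rung contains a gadget that shakes off all followers. Finally, teammates may block the way, so the ladder is itself built from smaller corridors of the same kind.

Throughout this section we fix $k\ge1$ and $\eps\in(0,1]$. All trackers receive the same report, which is \emph{legal} if its error is at most $\eps D(t)$. We say that the target \emph{can} do something if, against every strategy, the play so far has a legal continuation that does it. As in~\cite{KS}, when several target paths are consistent with the same reports, the trackers respond identically to all of them. We may therefore select one of these paths after examining the response.

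\subsection{Networks and Projections}

A \emph{network} is a finite connected graph with positive edge lengths, along whose edges the players move continuously. If $Y$ is a subnetwork of $X$, an \emph{ear} of $Y$ is a path in $X$ that joins two distinct points of $Y$ and otherwise avoids $Y$. We call $X$ an \emph{$r$-extension} of $Y$ if all ears have length at least $r$. An $r$-extension of an $r'$-extension of $Y$ is a $\min(r,r')$-extension of $Y$.

A surjective map $\pi$ between networks or environments is a \emph{$(\zeta,\nu)$-projection} if, for all $x$ and $x'$,
\[
d(\pi x,\pi x')\;\le\; d(x,x')\;\le\;(1+\zeta)\,d(\pi x,\pi x')+\nu .
\]
Suppose that $\pi:Y'\to Y$ is a $1$-Lipschitz map of networks and that $X$ contains $Y'$. We write $X/\pi$ for the network obtained by replacing $Y'$ with $Y$ and moving each attachment point $y$ of the remaining edges to $\pi y$. The map $\pi$ extends by the identity to a $1$-Lipschitz map $X\to X/\pi$.

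\begin{lemma}\label{lem:glue}
If $X$ is an $r$-extension of $Y'$, then $X/\pi$ is an $r$-extension of $Y$. If also $\pi$ is a $(\zeta,\nu)$-projection and $r\ge\nu/\zeta$, then the extended map is a $(\zeta,\nu)$-projection.
\end{lemma}

\begin{proof}
Every ear of $Y$ comes from an ear of $Y'$ of the same length. For the second claim, lift a shortest path of $X/\pi$ to $X$ piece by piece. Pieces outside $Y$ keep their lengths. A maximal piece of length $l\ge0$ inside $Y$ is replaced by a path of length at most $(1+\zeta)l+\nu$. Consecutive pieces inside $Y$ are separated by an ear, and $\nu$ is at most $\zeta$ times the length of that ear. This accounts for all but one of the additive terms.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $\pi:X\to Y$ be a $(\zeta,\nu)$-projection with $0<\zeta\le1/2$, and put $\tau=\nu/\zeta$. Suppose that in $Y$, starting from the projected positions and against trackers of speed $(1+2\zeta)\sigma$, the target has a maneuver of duration $T\in[\tau,\infty]$ with clearance $D_Y\ge30\tau/\eps$ and error at most $\eps D_Y/4$ throughout. Then in $X$, against trackers of speed $\sigma$, it can imitate the maneuver in time $(1+2\zeta)T$ with clearance at least $D_Y/2$. If $T$ is finite, it can finish at any preimage of the final point, with clearance at least the final value of $D_Y$.
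\end{lemma}

\begin{proof}
Let time $t$ in $Y$ correspond to time $(1+2\zeta)t$ in $X$. Given a report in $Y$, round it by at most $\tau$ to a fixed finite set, and give the real trackers a fixed preimage of the rounded point. Their projected responses define a strategy in $Y$, and we run the maneuver against it.

Divide the maneuver into steps of duration between $\tau$ and $2\tau$. The real target visits preimages of the positions reached at the ends of the steps. It has time to do so because $(1+\zeta)l+\nu\le(1+2\zeta)l$ for $l\ge\tau$. Its projection is always within $6\tau$ of the target in $Y$, so $D\ge D_Y-6\tau\ge\frac45D_Y$. The real error is at most
\[
\tfrac32\big(\tfrac14\eps D_Y+7\tau\big)+\tfrac12\tau\;\le\;\tfrac34\eps D_Y\;\le\;\eps D .
\]
The last assertion holds because $\pi$ is $1$-Lipschitz.
\end{proof}

\subsection{Shaking Off the Followers}

Put
\[
n=\lceil 8(k+1)/\eps\rceil,\qquad \gamma=\frac1{4n},\qquad \Delta=(k+1)^2+3 .
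\]
The \emph{fan} $F(\ell)$ consists of $k+1$ \emph{blades} that share a root. A blade has $k+1$ \emph{lanes}, which are paths of length $2\ell$ from the root, drawn side by side. Their far ends are the \emph{tips}. Neighboring lanes of a blade are joined by \emph{links} of length $w=\ell/n$ at depths $w,2w,\dots,2\ell$. Here depth means distance from the root along a lane, and it is taken to be constant on each link.

\begin{lemma}\label{lem:fan}
Consider any $20\ell$-extension of $F(\ell)$, with $\sigma\le1+\gamma/2$. A target at the root with clearance at least $\ell$ can reach a tip in time $2\ell$ with clearance at least $(1+\gamma)\ell$. On the way, $D\ge\ell/2$ and the error is at most $\eps D/4$.
\end{lemma}

\begin{proof}
Write $F=F(\ell)$. Because ears are long, all shortest paths of length less than $10\ell$ from a point $p$ to points of $F$ enter $F$ at the same point, and then stay in $F$. If there is such a path, call that point the \emph{anchor} of $p$.

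Choose a blade that, apart from the root, contains no anchor of an initial tracker position. For every tracker $P$ and every point $y$ of this blade,
\begin{equation}\label{eq:behind}
d(P(0),y)\;\ge\;\ell+\operatorname{depth}(y).
\end{equation}
At time $t$, report the point at depth $t$ on the first lane of the blade. Whichever lane of the blade the target runs along, (\ref{eq:behind}) gives $D(t)\ge\ell+t-\sigma t\ge\ell/2$. The error is at most $kw\le\eps\ell/8\le\eps D/4$.

Suppose that a tracker $P$ ends at a point $p$ with $d(p,y)<(1+\gamma)\ell$ for a tip $y$ of the blade. The anchor $p'$ of $p$ then lies in the blade, at some depth $q>(1-\gamma)\ell\ge w$. By (\ref{eq:behind}), $\ell+q\le2\sigma\ell+d(p,p')$. Therefore
\[
d(p',y)=d(p,y)-d(p,p')<2\ell-q+2\gamma\ell=2\ell-q+w/2 .
\]
A shortest path from $p'$ to $y$ spends at least $2\ell-q$ on lanes. Hence it avoids the root and spends less than $w/2$ on links. So $p'$ is on the lane of $y$, or on a link at distance less than $w/2$ from that lane, and this determines $y$. Each tracker thus rules out at most one of the $k+1$ tips, and the target selects a remaining one.
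\end{proof}

The \emph{amplifier} $A(\ell,m)$ has $m\ge1$ generations of fans. It starts with $F(\ell)$, has a copy of $F((1+\gamma)\ell)$ rooted at each tip, and so on. Its tips are those of the last generation, and its \emph{output} is $L=(1+\gamma)^m\ell$. The following facts are immediate.
\begin{itemize}
\item The tips have a common depth $g$, with $L\le g\le2L/\gamma$. The last lanes have length at least $L$.
\item Any two points among the root and the tips are at least $L/(2n)$ apart.
\item All degrees are at most $\Delta$, and the amplifier can be drawn in a disc with its root and tips on the boundary.
\end{itemize}
An amplifier contains no ear of any of its fans. So in a $20L$-extension of $A(\ell,m)$, repeated use of Lemma~\ref{lem:fan} takes the target from the root with clearance $\ell$ to a tip with clearance $L$, in time $g$.

\subsection{The Passing Invariant}

A \emph{road map} is a simple plane network with degrees at most $\Delta$ and edge lengths at least $1$, in which some edges of length at most $2$ are directed. The other edges are \emph{plain}. Every vertex either has exactly one outgoing edge, or has degree one and no outgoing edge. In the second case it is a \emph{terminal}. Directions only record where the target wishes to go, and do not restrict any player.

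A \emph{thin neighborhood} of a road map consists of small discs around the vertices and narrow bands along the edges. The disc of a terminal meets the boundary of the neighborhood in one \emph{free arc}.

\begin{lemma}\label{lem:pass}
For each $j\in\{0,\dots,k\}$ and $\eta\in(0,1/2]$ there are constants $\sigma\in(1,2]$, $c\in(0,1]$ and $M$ with the following property. For every road map $G$ there are a network $G^*$, an $(\eta,1)$-projection $\pi:G^*\to G$, and for each vertex $v$ a nonempty set of at most $M$ \emph{ports} in $\pi^{-1}(v)$, such that:
\begin{enumerate}
\item[(i)] $G^*$ can be drawn without crossings in a thin neighborhood of $G$, with the ports of each terminal on its free arc.
\item[(ii)] \emph{(Passing Invariant.)} Let the game be played in any $1$-extension of $G^*$ against $k$ trackers of speed $\sigma$, and let $uv$ be a directed edge. Suppose the target is at a port of $u$ with clearance at least $c$, and $P_{j+1},\dots,P_k$ are at distance at least $20$ from it. Then it can reach a port of $v$ within time $(1+\eta)|uv|$, with clearance at least $c$ on arrival and at least $c/2$ throughout.
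\end{enumerate}
\end{lemma}

It is essential that the constants do not depend on $G$, because we will apply the lemma to a road map that is built from them. For $j=0$, take $G^*=G$, $\sigma=2$ and $c=M=1$, and let the target walk along the edge with truthful reports. The next two subsections deduce the case $j+1$ from the case $j$.

\subsection{Gadget Construction and its Properties}

Given $\eta$, define
\[
\beta=\frac{\eta}{100},\qquad s_*=\frac{\beta}{20\Delta},\qquad \kappa=\frac{\beta s_*}{10},\qquad \theta=\frac{\eps\gamma}{1000},\qquad \mu=\frac{\theta\kappa^2s_*}{4}.
\]
Choose $\delta\le\mu/100$ so that $s_*/\delta$ is an even integer, and put $\zeta=\delta/100$. Let $\sigma',c',M'$ be the constants of Lemma~\ref{lem:pass} for $j$ and $\zeta$. Last of all we choose a sufficiently small length $\nu>0$. Below, $O(\cdot)$ and $o(1)$ refer to $\nu\to0$ with the other parameters fixed, and they are uniform in $G$. The new constants are
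\[
\sigma=\min(\sigma',1+\zeta),\qquad c=c'\nu,\qquad M=2\Delta M'.
\]
From $G$ we construct a network $\Gamma$ of ladders, then a finer road map $B$, and finally $G^*$.

\paragraph{The ladders.}
Replace each directed edge $e=uv$ by a ladder. Let $H$ be the least multiple of $\delta$ with $H\ge|e|+\beta/10$, so $H\le3$. The ladder has a left and a right \emph{rail}. Each is a path parametrized by arc length by a \emph{height} $s\in[s_*,H]$, and is directed upward. The two points of height $H$ are the \emph{tops}.

At every multiple $s$ of $\delta$ in $[s_*,H)$, the rails are joined by a \emph{rung} of length $\kappa s$, all of whose points have height $s$. The rung is directed from left to right if $s/\delta$ is even, and from right to left otherwise. Its tail is called a \emph{fork}. The forks on the left rail at heights $s_*,2s_*,\dots,2\Delta s_*=\beta/10$ are the \emph{entries} of $u$.

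The other edges at $u$ are attached to distinct entries of $u$, from the outer side of the left rail and in their cyclic order. A plain edge keeps its length and uses one entry. An incoming ladder has its two tops identified with two consecutive entries. At a terminal of $G$, the end of the plain edge or the two tops remain terminals. This gives a plane network $\Gamma$. Define $\varphi:\Gamma\to G$ to be the identity on plain edges, and to send the points of height $s$ in the ladder of $e$ to the point of $e$ at distance $\min(\max(s-\beta/10,0),|e|)$ from $u$. This map is $1$-Lipschitz and onto.

The next lemma explains why the feint works. The target goes a distance $g$ into a rung and then secretly moves a distance $\rho$ backward or forward. A tracker that started beside it cannot be ready for both outcomes.

\begin{lemma}\label{lem:ladder}
Let $Z$ be a $1$-extension of $\Gamma$. Let $x$ be a fork at height $s$ of a ladder, and put $W=\kappa s$, $\rho=\theta W$ and $h=\min(W/\beta,H-s)$. Let $U$ and $V$ be the points of height $s+h$ on the rail of $x$ and on the opposite rail, respectively. If $\rho\le g\le W/20$, then no point $p\in Z$ satisfies all three inequalities
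\begin{equation}\label{eq:three}
\begin{aligned}
d(x,p)&\le g+\rho+\mu,\\
d(p,U)&\le (g-\rho+h)+\mu,\\
d(p,V)&\le (W-g-\rho+h)+\mu .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $p$ does, and let $T$ be the union of shortest paths from $p$ to $x$, $U$ and $V$. Its length is at most $2W+2h\le3\kappa s/\beta<s_*$.

We first show that $T$ contains no ear of the ladder. An ear that leaves $\Gamma$ has length at least $1$. An ear within $\Gamma$ has its ends at entries or tops. If it starts at a top, it runs through the next ladder to another entry or a top of that ladder, so its length is at least $s_*$. This leaves ears between two entries. Such an ear contains a plain edge, or crosses an incoming ladder from one top to the other top or to an entry. Its length is therefore at least $\kappa$. If $T$ contained one, then a simple path in $T$ from $x$ to the first entry it meets would lie in the ladder. This would give $s\le\beta/10+s_*\le\beta/5$, and $T$ would have length at most $3\kappa/5$, which is too short.

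It follows that the three paths enter the ladder at a common point and stay in it. Replacing $p$ by that point, we may assume that (\ref{eq:three}) holds within the ladder.

Let $q$ be the coordinate along the rungs that is $0$ on the rail of $x$ and is $\kappa$ times the height on the opposite rail. Suppose that $p$ has height $s+y$ and coordinate $q_0$. A path from $x$ that crosses the rung at height $s'$ has length at least $|s-s'|+\kappa s'\ge W>g+\rho+\mu$. So the path from $x$ to $p$ avoids the opposite rail, and $d(x,p)\ge y+q_0$. The functions $\text{height}-q$ and $(1-\kappa)\cdot\text{height}+q$ are $1$-Lipschitz on the ladder. They give
\[
d(p,U)\ge h-y+q_0,\qquad d(p,V)\ge h+W-(1-\kappa)y-q_0 .
\]
Thus (\ref{eq:three}) implies
\[
y+q_0\le g+\rho+\mu,\qquad q_0-y\le g-\rho+\mu,\qquad (1-\kappa)y+q_0\ge g+\rho-\mu .
\]
The first and third inequalities give $\kappa y\le2\mu$. The second and third give $(2-\kappa)y\ge2(\rho-\mu)>0$, so $y\ge\rho-\mu$. Hence $\kappa\rho\le3\mu$. But $\kappa\rho=\theta\kappa^2s\ge4\mu$, a contradiction.
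\end{proof}

\paragraph{The finer road map.}
Put $\ell_0=4n\nu/\zeta$. The \emph{small amplifier} is $A(c,m_0)$, where $m_0$ is the least integer for which the output $L_0$ is at least $4\ell_0$. Its number of tips, $N_0$, does not depend on $\nu$, and its total length is $O(\nu)$.

For a rung of length $W$, the \emph{large amplifier} is $A(\ell_0,m)$, where $m$ is the largest integer for which the output $L$ is at most $\gamma W/40$. Then $1\le m=O(\log(1/\nu))$ and $L\ge\gamma W/80$. Its depth $g$ and the length $\rho=\theta W$ satisfy
\begin{equation}\label{eq:rho}
\rho\le\eps L/12,\qquad \rho\le g\le W/20 .
\end{equation}

We obtain $B$ from $\Gamma$ by making the following changes at every fork $x$, with rung $xx'$.
\begin{enumerate}
\item Between $x$ and its outgoing rail edge, insert a plain edge of length $20L_0$, followed by a directed path with $M'N_0$ \emph{landing vertices} spaced $20L_0$ apart.
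\item On the outer side of the rail, join each landing vertex to a new terminal, its \emph{pad}, by a plain edge of length $\nu$. On the same side, immediately before the inserted part, add a directed edge of length $\nu$ from $x$ to a new terminal $t_x$.
\item Delete the rung. On the inner side, root a copy of the large amplifier at every landing vertex. Its lanes are directed toward the root, and its links are plain.
\item Extend each tip $z$ of these copies by a \emph{bridge} of length $W-g$. It consists of a plain edge $zz^+$ of length $\rho$, followed by a path directed away from $z^+$. Join the far ends of all these bridges to $x'$ by a balanced binary tree with edges of length $\nu$, directed toward $x'$.
\end{enumerate}
There are $M'N_0(k+1)^{2m}$ bridges at $x$, so paths in the binary tree have length $O(\nu\log(1/\nu))=o(1)$. Finally, subdivide all directed edges into pieces with lengths in $[\nu,2\nu]$. For each tip $z$, let $z^-$ be a vertex of its lane whose distance from $z$ is in $[\rho,\rho+2\nu]$.

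With $\nu$ as the unit of length, $B$ is a road map. The directed path from $z^-$ returns to the landing vertex and goes up the rail of $x$. The directed path from $z^+$ goes to $x'$ and up the opposite rail.

\paragraph{The network $G^*$.}
Apply the induction hypothesis to $B$, with unit $\nu$ and tolerance $\zeta$. It gives a network $B^*$, its ports, and a $(\zeta,\nu)$-projection $\pi':B^*\to B$. For each fork $x$, root a copy of the small amplifier at every port of $t_x$. Identify the tips of these copies with ports of distinct pads belonging to $x$. The result is $G^*$.

For a nonterminal vertex $v$ of $G$, the ports of $v$ are the ports of all $t_x$ with $x$ an entry of $v$. For a terminal $v$, they are the ports of the one or two corresponding terminals of $B$. In either case there are at most $M$.

The free arcs of $t_x$ and of its pads are consecutive along the boundary of a thin neighborhood of $B$. We match the ports of $t_x$ to blocks of $N_0$ consecutive pads in nested order, and draw the small amplifiers just outside this part of the boundary. There are no crossings. Since $B$ can be drawn in a thin neighborhood of $G$, with the terminals that represent a terminal of $G$ extended to its free arc, we obtain (i).

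There is a natural $1$-Lipschitz map from $B$ onto $\Gamma$. It collapses everything added in steps 1 and 2 to $x$, maps the large amplifiers and bridges onto the rung according to depth, and collapses the binary tree to $x'$. Compose it with $\pi'$, and send each small amplifier to its fork. This defines a $1$-Lipschitz map $\psi:G^*\to\Gamma$, and we put $\pi=\varphi\circ\psi$.

The preimage under $\pi$ of any point has diameter at most $(1+\zeta)(\beta/10+20\kappa)+o(1)\le\beta$. A segment of length $l$ of an edge of $G$ has preimages of its ends at distance at most $(1+\zeta)l+o(1)$, as we see by following the plain edge or a rail. A shortest path of length $l$ in $G$ consists of at most $l+2$ such segments. Any preimages of its ends are therefore at distance at most
\[
(1+\zeta)l+2\beta(l+3)\;\le\;(1+\eta)l+1 .
\]
So $\pi$ is an $(\eta,1)$-projection.

\subsection{Target's Strategy and the Proof of the Lower Bound}

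\begin{proof}[Proof of Lemma~\ref{lem:pass}]
It remains to prove (ii) for $j+1$. Let $X$ be a $1$-extension of $G^*$, and write $P=P_{j+1}$. The journey described below takes time at most $3$. So $P_{j+2},\dots,P_k$ remain at distance at least $11$ from the target. We use two basic moves.

\emph{Walking.} An ear of $B^*$ in $G^*$ passes through a small amplifier, so its length is at least $L_0/(2n)\ge\nu/\zeta$. Hence $X$ is a $(\nu/\zeta)$-extension of $B^*$. By induction, the target can follow any directed path of $B$ from port to port, restoring clearance $c$ at each vertex, provided that $P$ is at distance at least $20\nu$ at the start of each edge. This takes at most $1+\zeta$ times the length of the path.

\emph{Jumping.} A pad is at distance at least $20L_0$ in $B$ from every other pad and from every $t_x$. Hence $X$ is a $20L_0$-extension of each small amplifier. From a port of $t_x$ with clearance $c$, Lemma~\ref{lem:fan} takes the target to a pad with clearance at least $4\ell_0$. It then moves at most $3\nu$, reporting truthfully, to a port of the adjacent landing vertex. Its clearance there is at least $3\ell_0$. A jump takes time $O(\nu)$ and needs no further assumption about any tracker.

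Call the target \emph{ready} at a fork $x$ if it is at a port of $t_x$ with clearance at least $c$. Call it ready at a terminal of $\Gamma$ if it is at a port of that terminal with this clearance. It starts ready at an entry of the ladder of $uv$, and must become ready at a top. Whenever it is ready at a fork $x$ of this ladder, it acts as follows.

\medskip\noindent
\emph{Case 1: $P$ is at distance at least $10\delta$.} The target jumps and then walks until it is ready at the next fork or top on its rail. This takes time at most $3\delta$, so $P$ remains at distance at least $\delta\ge20\nu$.

\medskip\noindent
\emph{Case 2: $P$ is at distance less than $10\delta$.} The target feints. Let $s,W,\rho,h,U,V$ be as in Lemma~\ref{lem:ladder}, and let $g$ and $L$ belong to the large amplifier of this rung.

First the target jumps to a landing vertex. By Lemma~\ref{lem:glue}, the map $X\to X/\pi'$ is a $(\zeta,\nu)$-projection. The projected clearance is thus at least $(3\ell_0-\nu)/(1+\zeta)\ge\ell_0$. In $X/\pi'$, every ear of the large amplifier at this landing vertex contains a bridge or has length at least $1$. So $X/\pi'$ is a $20L$-extension of that amplifier. We also have $(1+2\zeta)\sigma\le1+\gamma/2$ and $\ell_0/2\ge30\nu/(\zeta\eps)$. By Lemmas~\ref{lem:fan} and~\ref{lem:lift}, the target can reach a port of some tip $z$ in time $(1+2\zeta)g$, with clearance at least $L$ from all $k$ trackers.

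Next the report is held at that port for time $(1+\zeta)(\rho+2\nu)+\nu\le2\rho$. This is long enough for the target to move to a port of $z^-$ or to a port of $z^+$. In both cases the error is at most $2\rho$ and the clearance is at least $L-6\rho\ge L/2$. By (\ref{eq:rho}), both moves are legal with these same reports.

Let $Z=X/\psi$, which is a $1$-extension of $\Gamma$. Let $p\in Z$ be the image of $P$ at the end of the hidden move. This point does not depend on the target's choice, and
\[
d(x,p)\;\le\;10\delta+\sigma(1+2\zeta)(g+\rho)+o(1)\;\le\; g+\rho+\mu .
\]
By Lemma~\ref{lem:ladder}, the second or the third inequality of (\ref{eq:three}) fails. If the second fails, the target selects $z^-$, and we put $E=U$ and $R=g-\rho+h$. Otherwise it selects $z^+$, and we put $E=V$ and $R=W-g-\rho+h$. In either case $d(p,E)>R+\mu$.

The target now walks to the selected rail and up it, jumping at each fork on the way. It stops when it is ready at the first fork or top of height at least $s+h$. We must check that walking is allowed. The image of this route in $\Gamma$ passes $E$ after length $R$, up to an error of $2\nu$, and has total length at most $R+2\delta<1$. Consider the start of an edge of $B$ at which length $r$ of the image has been covered. At most $(1+\zeta)r+o(1)$ time has passed since the hidden move, so the image of $P$ is within $r+\delta$ of $p$. The image of the target is within $|R-r|+2\nu\le R-r+5\delta$ of $E$. Since $X\to Z$ is $1$-Lipschitz, the distance between $P$ and the target is at least
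\[
(R+\mu)-(r+\delta)-(R-r+5\delta)\;=\;\mu-6\delta\;\ge\;20\nu ,
\]
as required.

\medskip
Each case gains height at least $\delta$, so the target is ready at a top after at most $3/\delta$ rounds. It is then at a port of $v$ with clearance at least $c$. Every move above keeps the clearance at least $c/2$.

Finally we bound the time. In $\Gamma$, a feint adds at most $W+o(1)$ to the distance traveled along the rails. Every feint, except possibly the last, is followed by a gain of at least $W/\beta$ in height. The total time is therefore at most
\[
(1+2\zeta)\big((1+\beta)H+3\kappa\big)+o(1)\;\le\;(1+\eta)|uv| .
\]
This completes the induction.
\end{proof}

It remains to close the route into a cycle and turn the network into a polygon.

\begin{theorem}\label{thm:lower}
For every finite $\lam\ge1$ and every $k$, there are a polygonal environment $\Omega$ and constants $\sigma>1$ and $b>0$ with the following property. Against every deterministic strategy of $k$ trackers of speed at most $\sigma$, the target has a path and a common report history, with error at most $D(t)/\lam$, such that $D(t)\ge b$ for all $t\ge0$.
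\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:pass} with $\eps=1/(4\lam)$, $j=k$ and $\eta=1/2$ to a directed cycle $G$ with $k+2$ edges of length $2$. Call the resulting constants $\sigma_0$ and $c$. Ports of different vertices are at least $2$ apart. So, wherever the trackers stand, some port has clearance at least $1\ge c$. For $j=k$ the Passing Invariant has no further hypothesis. The target can therefore circle $G^*$ forever against trackers of speed $\sigma_0$, with clearance at least $c/2$ and error at most $D/(4\lam)$.

Choose $\zeta>0$ with $(1+2\zeta)^2\le\sigma_0$, and put $\sigma=1+2\zeta$ and $\nu=\zeta c/(60\lam)$. Draw $G^*$ in the plane with polygonal edges. By shrinking the drawing and adding zigzags, make each edge exactly $1+\zeta$ times its prescribed length, and regard the bends as vertices. Let $\Omega$ be a polygonal neighborhood of the drawing, made of tiny junctions at the vertices and thin rectangles between them.

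Map each junction to its vertex. Map each rectangle onto its edge of $G^*$ by projecting to its axis and rescaling linearly. If the junctions are small enough, every rectangle is at least as long as its edge of $G^*$, so the map is $1$-Lipschitz. Also, every point of $\Omega$ is then within $\nu/2$ of the drawn position of its image. Hence the map is a $(\zeta,\nu)$-projection. Lemma~\ref{lem:lift}, now with $\eps=1/\lam$, proves the theorem with $b=c/4$.
\end{proof}

\section{Trackability with a Faster Team}
\label{sec:upper}

The speed advantage allowed in Theorem~\ref{thm:lower} shrinks as the team grows. We now show that this is unavoidable when $\lam\ge10$. The notation of this section is independent of Section~\ref{sec:lower}.

\begin{theorem}\label{thm:upper}
Let $\lam\ge10$ and $0<\eta\le1/25$. In every polygonal environment $\Omega$, from any starting positions, a team of $\exp(O(\eta^{-1}\log^2(1/\eta)))$ trackers of speed $\sigma=1+\eta$ can capture the target within time $O(\diam(\Omega)/\eta^3)$.
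\end{theorem}

The proof has three steps. Planarity implies that two reports leave only a bounded number of essentially different ways to chase the target. A squad can split up and try all of them for a while. A bounded number of squads can then take turns.

\subsection{A Short List of Moves}

\begin{lemma}\label{lem:list}
Let $P,c_1,c_2\in\Omega$ and $0<\delta\le a\le b\le1.04a$. Call a point $y$ \emph{feasible} if there is a point $x$ with
\[
d(P,x)\le2a,\qquad d(x,y)\le a,\qquad d(x,c_1)\le0.32a,\qquad d(y,c_2)\le0.32a .
\]
There is a list of $O((a/\delta)^2)$ points, each within distance $b$ of $P$, such that every feasible point is within $3a-b+4\delta$ of a point in the list.
\end{lemma}

\begin{proof}
Write $|z|=d(P,z)$. If $|c_2|\le2.68a$, one point suffices: move from $P$ toward $c_2$ by distance $\min(b,|c_2|)$. Assume therefore that $|c_2|>2.68a$.

For each feasible $y$, fix a corresponding $x$, and follow shortest paths from $P$ to $x$ and from $x$ to $y$. We have $|y|>2.36a$, so $|z|>1.36a$ for all $z$ on the second path, including $x$. The \emph{tail} of $y$ is this route with its first $b$ units removed. It has length at most $2a$, and each of its points $z$ satisfies
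\begin{equation}\label{eq:tail}
|z|\ge b,\qquad |z|+d(z,y)\le3a .
\end{equation}
The tail has three \emph{spokes}: the removed part, a shortest path from $c_1$ to $x$, and a shortest path from $c_2$ to $y$. We call $P,c_1,c_2$ their \emph{hubs}. On these spokes, $|\cdot|$ takes values in
\[
[0,\,1.04a],\qquad (1.04a,\,2.32a],\qquad (2.36a,\,\infty),
\]
respectively. So spokes from different hubs never meet, even if they belong to different tails.

Consider $N$ tails at pairwise distance greater than $\delta$. A spoke has length at most $2a$, so the three spokes of a tail meet at most $f=3(2a/\delta+1)$ of these tails. Say that two tails conflict if a spoke of one meets the other. The conflict graph has average degree at most $2f$. If $N>2(2f+1)$, Tur\'an's theorem gives three tails with no conflicts among them.

No hub lies on one of these three tails, since the other two have spokes starting there. Cut each of the nine spokes where it first meets its own tail. The three tails, and the three unions of half-open spokes with a common hub, are now six disjoint connected sets. Each of the unions is adjacent to each of the tails. All paths involved are polygonal, so we have a finite plane graph with a $K_{3,3}$ minor. This is impossible, and hence $N=O(a/\delta)$.

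Take a maximal family of tails at pairwise distance greater than $\delta$, and place \emph{portals} along them at spacing at most $\delta$. For each of the $O((a/\delta)^2)$ portals $z'$, list the point $p$ at distance $b$ along a shortest path from $P$ to $z'$. By maximality, the tail of any feasible $y$ has a point $z$ within $2\delta$ of some portal $z'$. By (\ref{eq:tail}), the corresponding point $p$ satisfies
\[
d(p,y)\;\le\;|z'|-b+2\delta+d(z,y)\;\le\;3a-b+4\delta. \qedhere
\]
\end{proof}

\subsection{Trackers' Strategy and the Upper Bound}

\begin{lemma}\label{lem:squad}
Let $\lam$ and $\eta$ be as in Theorem~\ref{thm:upper}, and let $T>0$ and $0<\xi<1$. A squad of $(1/\eta)^{O(\eta^{-1}\log(2/\xi))}$ trackers, starting at a common point within distance $\eta T/3$ of the target, can ensure that one of its members is within $\xi T$ of the target at time $T$.
\end{lemma}

\begin{proof}
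Put $q=1-\eta/6$, $a_i=q^i\eta T/6$ and $t_i=a_0+\dots+a_{i-1}=(1-q^i)T$. Phase $i$ lasts from $t_i$ to $t_{i+1}$. The squad splits into groups whose members move together. We maintain the following invariant: at time $t_{i+1}$, some group is within $2a_i$ of $Q(t_i)$, and the reports that its members received at $t_i$ had error at most $0.32a_i$. Standing still in phase $0$ establishes this for $i=0$.

At time $t_{i+1}$, every group applies Lemma~\ref{lem:list} to its position and to one member's reports from times $t_i$ and $t_{i+1}$. It uses $a=a_i$, $b=\sigma a_{i+1}$ and $\delta=\eta a_i/10$. It then sends a subgroup to each point of the list, which takes time at most $a_{i+1}$.

The group in the invariant is within $3a_i$ of the target at time $t_{i+1}$. Its new reports thus have error at most $0.3a_i\le0.32a_{i+1}$, and $Q(t_{i+1})$ is feasible for it. At the end of the phase, one of its subgroups is at distance at most
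\[
(3-\sigma q+0.4\eta)\,a_i\;\le\;2qa_i\;=\;2a_{i+1}
\]
from $Q(t_{i+1})$. So the invariant is maintained.

Take the first $i$ with $q^i\le\xi/2$, and let everyone stop at time $t_{i+1}$. At time $T$, some member is within $3a_i+q^{i+1}T\le\xi T$ of the target. There are $O(\eta^{-1}\log(2/\xi))$ phases, and in each of them a group splits into $O(\eta^{-2})$ parts. This gives the bound on the size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $m=\lceil12/\eta\rceil$, $J=\lceil12m/\eta\rceil$ and $\alpha=1-1/(2J)$, so that $\alpha^J\ge1/2$. Divide time into epochs $[t_i,t_{i+1}]$ of lengths $T_i=40\alpha^i\diam(\Omega)/\eta$, starting at $t_0=0$. We show by induction that
\begin{equation}\label{eq:epoch}
D(t_i)\;\le\; r_i:=\eta T_i/20 .
\end{equation}
For $i\le m$ this holds because $r_i\ge\diam(\Omega)$.

At time $t_i$, the team selects the report $z_i$ that is closest to the tracker receiving it. A report's distance from its tracker is between $0.9$ and $1.1$ times that tracker's true distance from the target. So the selected tracker is within $\frac{11}{9}D(t_i)$ of the target, and $z_i$ has error at most $D(t_i)$.

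The trackers gather at $z_0$ during epoch $0$. From then on, idle trackers travel with a \emph{base point}, which moves at constant speed along a shortest path from $z_{i-1}$ to $z_i$ during epoch $i$. As long as (\ref{eq:epoch}) holds,
\[
d(z_{i-1},z_i)\;\le\; T_{i-1}+2r_{i-1}\;\le\;(1+\eta/2)T_i ,
\]
so the base has speed at most $1+\eta/2$. At time $t_i$ it is within $T_{i-1}+r_{i-1}\le2T_i$ of the target.

At each time $t_i$ with $i\ge1$, one squad leaves the base and follows Lemma~\ref{lem:squad}, with $T=t_{i+m}-t_i$ and $\xi=\eta/(40m)$. Since $mT_i/2\le T\le mT_i$, we have $\eta T/3\ge2T_i$ and $\xi T\le r_{i+m}$. So this squad establishes (\ref{eq:epoch}) at time $t_{i+m}$.

Its members then retrace their paths to $z_{i-1}$, arriving by time $t_i+2T$, and follow the trail of the base at speed $1+\eta$. They rejoin the base after a total absence of at most
\[
2T+\frac{(1+\eta/2)\,2T}{\eta/2}\;\le\;\frac{6mT_i}{\eta}\;\le\;\frac{JT_i}{2}\;\le\; t_{i+J}-t_i .
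\]
Thus $J$ squads, used in rotation, suffice. Lemma~\ref{lem:squad} gives the stated team size.

The times $t_i$ converge to $t_\infty=2JT_0=O(\diam(\Omega)/\eta^3)$. The clearance is continuous and $r_i\to0$, so $D(t_\infty)=0$.
\end{proof}

\section{Extension to Three Dimensions}
\label{sec:three}

Planarity makes Theorem~\ref{thm:lower} difficult and Theorem~\ref{thm:upper} possible. Without it, fans alone give a lower bound on the speed that does not depend on the team size.

\begin{theorem}\label{thm:three}
Let $1<\lam<\infty$. One tracker of speed $\sigma>(\lam+1)/(\lam-1)$ can capture the target in every compact connected polyhedral environment in $\mathbb R^3$. For every $k$, there is such an environment in which the target keeps a fixed positive clearance against every deterministic strategy of $k$ trackers of speed $1+1/(100\lam)$.
\end{theorem}

\begin{proof}
The first claim follows from the analysis of the {\sc ModifiedGreedy} strategy in~\cite{KS}, which repeatedly moves to the position reported at the start of the current phase. A phase that starts at distance $D$ lasts at most $(1+1/\lam)D/\sigma$. It ends at distance at most $\big(1/\lam+(1+1/\lam)/\sigma\big)D$. This factor is less than one, so the distances tend to zero and the durations have a finite sum.

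For the second claim, take $\eps=1/\lam$ and modify the fan $F(1)$. At each of the depths $w,2w,\dots,2$, link \emph{every} pair of lanes in a blade. The error in Lemma~\ref{lem:fan} is now at most $w$ instead of $kw$, so the same proof works with $n=\lceil8\lam\rceil$. In particular, the lemma holds for trackers of speed $1+1/(72\lam)$.

Take a finite connected $((k+1)^2+1)$-regular bipartite graph of girth at least $40n+2$. Regular graphs of any given degree and arbitrarily large girth exist~\cite{ES}, and we may use a component of the bipartite double cover of one. Fix a perfect matching. Regard the vertices on one side as points, and replace each vertex on the other side by a modified fan. Its root is the matched point, and its tips are its other neighbors. Every tip is now the root of a fan.

An ear of a fan crosses at least $20n$ other fans, and each crossing has length at least $1/n$. So the network is a $20$-extension of every fan. Tips in different blades of one fan are at distance $4$, so some root initially has clearance at least $1$. From there, Lemma~\ref{lem:fan} applies forever. Finally, draw the network in $\mathbb R^3$ and thicken it as in the proof of Theorem~\ref{thm:lower}. Lemma~\ref{lem:lift}, with $\zeta$ and then $\nu$ small enough, gives the claim.
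\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under worst-case path proportionate noise, the three-pursuer theorem has no analogue with any constant in place of three. For $\lam\ge10$, an arbitrarily small speed advantage restores a bound in the plane, although it does not in three dimensions.

Several questions remain. Our environments are very large, and we have not determined how the number of equally fast trackers grows with the number of polygon vertices. We do not know the true growth of $K(\lam,1+\eta)$ as $\eta\to0$, or how far the assumption $\lam\ge10$ can be relaxed. Our lower bounds concern guaranteed capture, so they leave open what randomized trackers can achieve in expectation.

\begin{thebibliography}{99}

\bibitem{AHRW}
M.~Abrahamsen, J.~Holm, E.~Rotenberg, and C.~Wulff-Nilsen.
Best laid plans of lions and men. arXiv:1703.03687.

\bibitem{AF}
M.~Aigner and M.~Fromme.
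A game of cops and robbers. \emph{Discrete Applied Mathematics}, 8:1--12, 1984.

\bibitem{BKIS}
D.~Bhadauria, K.~Klein, V.~Isler, and S.~Suri.
Capturing an evader in polygonal environments with obstacles: The full visibility case.
\emph{International Journal of Robotics Research}, 31, 2012.

\bibitem{ES}
P.~Erd\H{o}s and H.~Sachs.
Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl.
\emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12, 1963.

\bibitem{KS12}
K.~Klein and S.~Suri.
Catch me if you can: Pursuit and capture in polygonal environments with obstacles.
In \emph{Proc. AAAI}, 2012.

\bibitem{KS}
K.~Klein and S.~Suri.
Trackability with imprecise localization. arXiv:1312.6573, 2013.

\bibitem{NS}
N.~Nisse and K.~Suchan.
Fast robber in planar graphs.
In \emph{Proc. Workshop on Graph-Theoretic Concepts in Computer Science}, 2008.

\bibitem{Rote}
G.~Rote.
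Pursuit-evasion with imprecise target location.
In \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2003.

\bibitem{Thorup}
M.~Thorup.
Compact oracles for reachability and approximate distances in planar digraphs.
\emph{Journal of the ACM}, 51(6):993--1024, 2004.

\bibitem{VI}
J.~Vander Hook and V.~Isler.
Pursuit and evasion with uncertain bearing measurements.
Technical Report 14-002, University of Minnesota, 2014.

\end{thebibliography}

\end{document}
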